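# Runtime Analysis of Population-Based Coevolutionary Algorithms on Deceptive OneMax Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deceptive OneMax game, the more skilled of two strategies wins, except that each strategy has a limited set of opponents against which the result is arbitrary. Benford and Lehre showed that these games defeat algorithms which retain a single individual. They conjectured that, without features such as crossover or archives, a population is of no substantial help.

We prove this conjecture for non-elitist algorithms with standard bit mutation and any form of ranking selection, including tournament and truncation selection. Provided that the selection pressure and the expected number of flipped bits are at least $n^{-c}$, every population of size up to $e^{n^c}$ needs $e^{n^c}$ generations with overwhelming probability. In contrast, two individuals which never replace one another find the Nash equilibrium in expected time $O(n\log n)$, using mutation alone.

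The lower bound rests on a general theorem about ordinary OneMax. Away from the optimum and its complement, and for constant selection pressure and mutation strength, an entire population of polynomial size descends from one individual which lived only polylogarithmically many generations earlier.

## CCS CONCEPTS

• **Theory of computation → Theory of randomized search heuristics**.

## KEYWORDS

runtime analysis, coevolution, population diversity, genealogy

## 1 INTRODUCTION

When a game has too many strategies to enumerate, good ones can be sought by coevolution, in which candidates play each other and the winners reproduce [19]. The population then supplies both the solutions and the tests by which they are judged. This is a risk in games of skill [8], where matches between comparable players can be a poor guide to their strength. It is therefore important to know whether a large population provides sufficiently varied opponents by itself.

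Runtime analysis of competitive coevolution was initiated by Lehre [17], and benefits of diverse opponents have since been proved for particular games [2, 13]. Benford and Lehre [1] studied the issue on the class of deceptive OneMax games. They proved that a broad family of single-individual algorithms needs time $e^{n^{\Omega(1)}}$, whereas the univariate marginal distribution algorithm (UMDA) succeeds in time $O(n(\log n)^2)$ with high probability. They asked what kind of diversity suffices between these extremes, and conjectured that populations without diversity-promoting features do not do substantially better than a single individual.

The difficulty lies with large populations. Negative drift theorems for populations [10, 16] apply when selection is too weak to overcome mutation, whereas the conjecture includes algorithms which solve OneMax efficiently. One has to show that selection itself destroys diversity. The analyses of diversity closest to our setting concern flat fitness functions [18], or LeadingOnes with population size $o(\sqrt n)$ [9], and their bounds grow in proportion to the population size until they saturate. They do not exclude that, say, $n^{10}$ individuals remain spread over the hypercube.

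A prediction from statistical physics suggests otherwise. Brunet, Derrida, Mueller and Munier [7] argued that $\lambda$ asexual individuals under selection share an ancestor after order $(\log\lambda)^3$ generations, and simulations support this for binary tournaments [6]. Rigorous results of this kind include those for branching Brownian motion with absorption [4] and for a Moran model with rare beneficial mutations [20]. For a model with truncation selection, Berestycki and Zhao [5] proved a lower bound on the genealogical time and related it to the spread of the population. Our application needs an upper bound which holds for every initial population and every ranking scheme, with exponentially small failure probability.

We prove three results.

1. Under ranking selection on OneMax, the population collapses to a single family within a number of generations polynomial in $\log\lambda$ and $\log n$, unless it is already concentrated near the optimum or its complement (Theorem 3.1). The dependence on the selection and mutation parameters is also polynomial.
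2. There is a deceptive OneMax game on which all these algorithms need time $e^{n^c}$ with probability $1-e^{-n^c}$ (Theorem 4.1). This is our main result. It gives populations a bound of the same form as that of [1] for single individuals, and it uses only subexponentially many deceptive opponents per strategy.
3. Two separate lines of descent suffice to solve every game in the class in expected time $O(n\log n)$, with exponentially more deception than the UMDA bound of [1] permits (Theorem 2.1). Thus the absence of crossover and archives does not by itself cause failure.

The rest of this section gives definitions and tools. Section 2 presents the short positive result, Section 3 proves the collapse of diversity, and Section 4 deduces the lower bound.

### 1.1 Notation

We write bitstrings as elements of $\mathcal X_n=\{-1,1\}^n$, so that the Hamming distance $d_H$ and the inner product satisfy $\langle x,y\rangle=n-2d_H(x,y)$. The *level* of $x$ with respect to $v\in\mathcal X_n$ is $|x|_v=n-d_H(x,v)$. The *diameter* of a population is the largest Hamming distance between two members. Its *width* with respect to $v$ is the difference between its highest and lowest levels.

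We write $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$, and $\mathcal P(S)$ denotes the set of probability distributions on $S$. Throughout, $n$ is assumed to be sufficiently large.

### 1.2 Deceptive OneMax games

A *game* is a function $g:\mathcal X_n\times\mathcal X_n\to\{-1,0,1\}$ with $g(x,y)=-g(y,x)$, where $g(x,y)=1$ means that $x$ beats $y$. The *transitive game with skill* $u:\mathcal X_n\to\mathbb R$ is $(x,y)\mapsto\operatorname{sgn}(u(x)-u(y))$. The *OneMax game* $f_v$ is the transitive game with skill $|\cdot|_v$.

**Definition 1.1** ([1]). *A game $g$ belongs to $\mathcal G_n(\alpha,m)$ if there are $x^*\in\mathcal X_n$ and a game $f$, with $f(x,y)=1$ whenever $|x|_{x^*}>|y|_{x^*}$, such that*

- **A1** *$g(x,y)=f(x,y)$ whenever $x$ or $y$ is at distance less than $\alpha n$ from $x^*$, and*
- **A2** *each $x$ has at most $m$ opponents $y$ with $g(x,y)\ne f(x,y)$.*

By **A1**, $x^*$ is the unique Nash equilibrium. The *runtime* $T(\mathcal A,g)$ is the number of queries which algorithm $\mathcal A$ makes to $g$ before $x^*$ enters its population. Every generation is charged at least one query.

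### 1.3 Population-based coevolutionary algorithms

Our lower bound concerns the standard non-elitist scheme below. The selection operator has access to the outcome of every match within the population.

**Algorithm 1** Population-based CoEA

**Require:** Game $g$, population size $\lambda$, and mutation rate $p=\chi/n\le1/2$.
**Require:** Initial distribution $p_{\rm init}\in\mathcal P(\mathcal X_n^\lambda)$.
**Require:** Selection operator $\mathcal S:\mathbb R^{\lambda\times\lambda}\to\mathcal P([\lambda])$.

```
Sample P_0 according to p_init
for t = 0, 1, 2, ... do
    Let A be the matrix with entries g(P_t(i), P_t(j))
    for i ∈ [λ] independently do
        Sample j ~ S(A)
        Create P_{t+1}(i) from the parent P_t(j) by flipping
            each bit independently with probability p
```

**Definition 1.2.** *Let $\omega_1\ge\dots\ge\omega_\lambda\ge0$ have sum 1. We call $\mathcal S$ a* ranking operator *with these weights if, on every matrix of the form $A_{ij}=\operatorname{sgn}(u_i-u_j)$, it is equivalent to sorting the indices by decreasing $u_i$, with ties broken uniformly, and returning the $r$-th index with probability $\omega_r$. Its* pressure *is $s=\sum_r(\omega_r-1/\lambda)_+$.*

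Nothing is assumed about the behaviour of $\mathcal S$ on other matrices. Examples include:

- round-robin tournaments among $k\ge2$ uniformly sampled individuals, for which $s\ge2/9$;
- uniform selection among the $\mu$ individuals of highest average payoff, for which $s=1-\mu/\lambda$;
- sampling from the maximum entropy Nash equilibrium of $A$, for which $s=1-1/\lambda$.

Let $\phi:[0,1]\to[0,1]$ be the linear interpolation of $\phi(r/\lambda)=\omega_1+\dots+\omega_r$. In a transitive game, if a fraction $r$ of the population has skill above some threshold, then a parent is taken from this part with probability $\phi(r)$. The function $\phi(r)-r$ is concave, vanishes at 0 and 1, and has maximum $s$. Hence
$$\phi(r)\ge r+sr(1-r).\tag{1}$$
In particular, selection does not decrease the mean of any nondecreasing function of skill.

### 1.4 Drift tools

We use two elementary facts. The second allows us to work with logarithmic potentials, in the spirit of multiplicative up-drift [11].

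**Lemma 1.3.** *Let $(\Phi_t)$ be adapted to $(\mathscr F_t)$ and take values in an interval of length $B$. Let $\sigma$ be a stopping time, let $A_t\in\mathscr F_t$, and suppose that $\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathscr F_t]\ge\varepsilon\mathbb 1(A_t)$ whenever $t<\sigma$, where $\varepsilon>0$. For $r\in\mathbb N$, the probability that $A_t$ occurs for more than $r\lceil2B/\varepsilon\rceil$ times $t<\sigma$ is at most $2^{-r}$.*

*Proof.* By optional stopping, the conditional expected number of occurrences from any stopping time onwards is at most $B/\varepsilon$. Apply Markov's inequality $r$ times in succession. □

**Lemma 1.4.** *If $X\ge0$ has mean $\mu$ and $A>0$, then for every $x\ge0$,*
$$\mathbb E[\ln(X+A)]-\ln(x+A)\ge\frac{\mu-x}{\mu+A}-\frac{\operatorname{Var}X}{A(\mu+A)}.$$

*Proof.* Apply $\ln r\ge1-1/r=(r-1)-(r-1)^2/r$ to $r=(\mu+A)/(x+A)$ and to $r=(X+A)/(\mu+A)$, and use $X+A\ge A$. □

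## 2 AN UPPER BOUND FOR THE RUNTIME OF A TWO-INDIVIDUAL ALGORITHM ON DECEPTIVE ONEMAX GAMES

In Algorithm 2, two individuals take turns to overtake each other, a minimal form of the arms race described in [19]. Between restarts, each is replaced only by its own offspring. During the first two stages their levels have opposite parity, so the arbitrary payoffs within a level are never seen. Here `flip` inverts one uniformly chosen bit.

**Algorithm 2** Leapfrog CoEA

**Require:** Game $g$ and parameter $\alpha\in(0,1/2)$.

```
repeat
    Sample x uniformly, and y uniformly at odd distance from x
    r ← g(x, y)
    for at most n steps, while g(x, y) = r do            // Stage 1
        x ← flip(flip(x))
    if g(x, y) = 1 then swap x and y
    for ⌈2n/α²⌉ steps do                                 // Stage 2
        x' ← flip(flip(x))
        if g(x', y) = 1 then (x, y) ← (y, x')
    for ⌈2n ln n⌉ steps do                               // Stage 3
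        y' ← flip(y)
        if g(y', y) = 1 then y ← y'
```

**Theorem 2.1.** *Fix $\alpha\in(0,1/2)$ and let $\mathcal A$ be Algorithm 2. If $m\le n^{-2}\binom n{\lceil\alpha n\rceil}$, then $\mathbb E[T(\mathcal A,g)]=O(n\log n)$ for every $g\in\mathcal G_n(\alpha,m)$.*

The UMDA bound of [1] requires $m\le(1-\alpha+\delta)^{-n}$ for some $\delta>0$, which is exponentially smaller.

*Proof.* A pass through the outer loop makes $O(n\log n)$ queries, so it suffices to show that it succeeds with probability $\Omega(1)$. Let $x^*$ and $f$ be as in Definition 1.1, and measure levels with respect to $x^*$. We first run Stages 1 and 2 on $f$ in place of $g$.

With probability at least $3/4$, the initial level of $y$ is within $\sqrt n$ of $n/2$. By the normal approximation to the binomial distribution, the $\pm1$-valued function $f(\cdot,y)$ then has variance $\Omega(1)$ on the parity class of $x$. The walk in Stage 1 is reversible and starts in its stationary distribution on that class, and its nontrivial eigenvalues lie in $[0,(1-2/n)^2]$. The values of $f(\cdot,y)$ at steps 0 and $n$ of the unstopped walk therefore differ with probability at least
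$$\tfrac12(1-e^{-4})\operatorname{Var}f(\cdot,y)=\Omega(1).$$
At the first change of value the two levels are adjacent. So, with probability $\Omega(1)$, Stage 2 begins with $y$ exactly one level above $x$.

Stage 2 preserves this relation, and it raises the level of $y$ whenever both flips correct a bit. While $d_H(y,x^*)\ge\alpha n$, this has probability at least $\alpha^2$ per step. By Theorem A.2, the stage then ends with $d_H(y,x^*)<\alpha n$ with probability $1-o(1)$.

We now compare this with the run on $g$. Every decision in the run on $f$ depends only on levels. Given all levels, the two arguments of any query come from different lines of descent, and so are independent and uniform on their levels. With probability $1-o(1)$, the level of $y$ is initially at least $\alpha n$, and it never decreases. At each query, therefore, either **A1** applies or the level of $y$ contains at least $\binom n{\lceil\alpha n\rceil}$ strings. By **A2**, the query distinguishes $g$ from $f$ with probability at most $n^{-2}$. There are $O(n)$ queries, so the two runs agree with probability $1-o(1)$.

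Finally, if $d_H(y,x^*)<\alpha n$, then **A1** makes Stage 3 a local search on OneMax. It fails with probability at most $n(1-1/n)^{2n\ln n}\le1/n$. □

## 3 AN UPPER BOUND FOR THE DIVERSITY OF A POPULATION ON THE ONEMAX GAME

From now on we consider Algorithm 1 with a ranking operator of pressure $s$. All parameters are controlled by an integer $\ell$ satisfying
$$\max\{\ln n,\ \ln\lambda,\ 1/s,\ \chi,\ 1/\chi\}\le\ell\le n^{c_0}.\tag{2}$$
The proofs use finitely many quantities bounded by fixed powers of $\ell$, with exponents independent of $c_0$. We choose the absolute constant $c_0>0$ so that all of them are at most $n^{1/100}$.

A probability is *negligible* if it is $e^{-\Omega(\ell^2)}$. A sum of $e^{O(\ell)}$ such probabilities is again negligible. A mutation is *long* if it flips more than $\ell^2$ bits, which has probability at most $(e\chi/\ell^2)^{\ell^2}\le e^{-\ell^2}$.

**Theorem 3.1.** *There is an absolute constant $C$ for which the following holds. Assume (2), and run Algorithm 1 on $f_v$ from any population $P_0$. Except with negligible probability, either*

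- *(a) all members of $P_{\ell^C}$ descend from the same member of $P_0$, and $P_{\ell^C}$ has diameter at most $2\ell^{C+2}$, or*
- *(b) $P_{\ell^C}$ is contained in the Hamming ball of radius $3n/\ell$ about $v$, or in that about $-v$.*

*In both cases its diameter is at most $6n/\ell$.*

For polynomial $\lambda$ and constant $s$ and $\chi$, one may take $\ell=O(\log n)$. On $f_v$, Algorithm 1 is the usual non-elitist evolutionary algorithm on OneMax, so the theorem also applies outside coevolution.

The idea is to reveal the levels of all individuals while keeping their parents hidden. A lineage, traced backwards, is then a Markov chain confined to a narrow band of levels. We show that such confinement requires some force pushing the lineage downwards. Ranking selection never favours a lower level, so this force must come from sampling noise, which is significant only on levels containing few individuals. Lineages must therefore visit such levels, and there they merge.

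Throughout, we set
$$L=\ell^9,\quad H=\ell^{12},\quad \tau=H^{21},\quad \eta=H^{-23},\quad \theta=H^{-96},\quad \tau'=H^{97}.$$
No attempt is made to optimise the exponents.

### 3.1 Dynamics of the mutation operator

Let $K(j,k)>0$ be the probability that mutation takes a string of level $j$ to level $k$. The following lemma is proved in Appendix B.1.

**Lemma 3.2.** *The kernel $K$ has the following properties, where in **K2** and **K3** we assume $n/\ell\le j\le n-n/\ell$ and $|k-j|\le L$.*

- **K1** *If $j<j'$ and $k<k'$, then $K(j,k)K(j',k')\ge K(j,k')K(j',k)$. In particular, $K(j,\cdot)$ is stochastically nondecreasing in $j$.*
- **K2** *The ratios $K(j,k+1)/K(j,k)$ and $K(j+1,k)/K(j,k)$ lie in $[1/H,H]$.*
- **K3** *$K(j+1,k+1)\ge(1-\eta)K(j,k)$.*

### 3.2 Dynamics of the selection operator

The next lemma confines the population to a narrow band. We state it in the generality needed for Section 4, and prove it in Appendix B.2.

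**Lemma 3.3.** *Let $k_0$ be an integer, and consider a transitive game whose skill satisfies $u(x)>u(y)$ whenever $|x|_v>\max\{|y|_v,k_0\}$. From any $P_0$, except with negligible probability, $P_{\ell^6}$ either has width at most $2\ell^8$ or has no member of level above $k_0+2\ell^8$. On $f_v$, taking $k_0=-1$ shows that the width is at most $2\ell^8$.*

We also need to know that higher individuals leave more descendants. The proof, in Appendix B.3, is a two-colour version of the monotone coupling used for branching-selection systems (see [3]).

**Lemma 3.4.** *Run Algorithm 1 on $f_v$ from any $P_0$. If $|P_0(i)|_v\ge|P_0(j)|_v$, then in every generation the expected number of descendants of $P_0(i)$ is at least that of $P_0(j)$.*

### 3.3 Dynamics of lineages

Consider a run on $f_v$. Let $\mathscr H_t$ be generated by the levels of all individuals up to generation $t$, and let $\mathscr H$ be generated by the levels in all generations. Define:

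- $N_t(k)$, the number of members of $P_t$ of level $k$;
- $S_t(k)$, the expected number of members of $P_{t+1}$ whose parent has level $k$, given $\mathscr H_t$;
- $M_{t+1}(k)=\sum_jS_t(j)K(j,k)=\mathbb E[N_{t+1}(k)\mid\mathscr H_t]$.

By Definition 1.2, $S_t/N_t$ is nondecreasing on the occupied levels. Level $k$ is *sparse* in generation $t$ if $N_t(k)\le H^{50}$.

Selection probabilities and changes of level depend only on levels. Given $\mathscr H$, the parents of distinct individuals are therefore independent. A member of $P_{t+1}$ of level $k$ has a parent of level $j$ with probability
$$B_t(k,j)=\frac{S_t(j)K(j,k)}{M_{t+1}(k)},\tag{3}$$
and this parent is uniform within its level. Formula (3) defines a probability distribution $B_t(k,\cdot)$ even when $k$ is unoccupied.

We call generations $0,\dots,\tau$ *regular* if the following hold.

- **R1** For each $t<\tau$, the levels occupied in $P_t$ or $P_{t+1}$ lie in $[n/\ell,n-n/\ell]$ and differ from one another by less than $L$.
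- **R2** $|N_t(k)-M_t(k)|\le\ell\sqrt{M_t(k)}+\ell^2$ for all $1\le t\le\tau$ and all $k$.

The next lemma is the central step of the paper. Its proof starts from the factorisation of an ancestral distribution into abundance and reproductive value, which is familiar from population genetics (see [12]).

**Lemma 3.5.** *Suppose that generations $0,\dots,\tau$ are regular. Fix a member of $P_\tau$, and let $Y_t$ be the level of its ancestor in $P_t$. Then, for some $1\le t<\tau$,*
$$\mathbb P(Y_t\text{ is sparse in generation }t\mid\mathscr H)>\eta.$$

*Proof.* All probabilities are conditional on $\mathscr H$. Suppose that the conclusion fails. For a function $F$ on levels, write $\nabla F(k)=F(k+1)/F(k)$.

*Step 1: Factorisation.* Let $\pi_t$ be the law of $Y_t$, and let $J_t(j,k)=\pi_{t+1}(k)B_t(k,j)$ be the law of $(Y_t,Y_{t+1})$. For $1\le t<\tau$, put
$$V_t(j)=\frac{S_t(j)}{M_t(j)},\qquad Z_t(j)=\sum_kK(j,k)\frac{\pi_{t+1}(k)}{M_{t+1}(k)}.$$
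By (3), $\pi_t=M_tV_tZ_t$. For $1\le t\le\tau-2$, it follows that
$$Z_t(j)=\sum_kK(j,k)V_{t+1}(k)Z_{t+1}(k),\tag{4}$$
and the summands, divided by $Z_t(j)$, give the law of $Y_{t+1}$ conditional on $Y_t=j$. By **R1** and **K2**,
$$\nabla M_t(j),\ \nabla Z_t(j)\in[1/H,H]\quad\text{whenever }j\text{ is occupied in }P_t.\tag{5}$$

Suppose that $\pi_t(j)>0$ and $j$ is not sparse. Then **R2** gives $M_t(j)\ge H^{50}/2$, and (5) gives $M_t(j+1)\ge H^{49}/2$. Using **R2** again, $N_t/M_t$ is within $H^{-24}$ of 1 at both levels. Since $V_t=(S_t/N_t)(N_t/M_t)$ and the first factor is nondecreasing,
$$\nabla V_t(j)\ge1-\eta.\tag{6}$$
Write $w_t=\nabla V_t(Y_t)\ge0$. By (6) and our supposition,
$$\mathbb E[(1-w_t)_+]\le2\eta\qquad(1\le t<\tau).\tag{7}$$

*Step 2: A generation in which the ratios hardly change.* For $1\le t\le\tau-2$, define
$$a_t=\frac{\nabla M_t(Y_t)}{\nabla M_{t+1}(Y_{t+1})},\qquad b_t=\frac{\nabla Z_{t+1}(Y_{t+1})}{\nabla Z_t(Y_t)}.$$
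Both are at most $H^2$. We regard $a_t$, $b_t$ and $w_t$ as functions of the pair $(Y_t,Y_{t+1})$.

Consider the shifted probability distribution $\tilde J_t(j,k)=\pi_{t+1}(k)B_t(k+1,j+1)$. By (3) and **K3**,
$$\tilde J_t\ge(1-\eta)\,a_tw_t\,J_t\quad\text{on the support of }J_t.\tag{8}$$
Summing gives $\mathbb E[a_tw_t]\le1+2\eta$. Similarly, (4) at $j+1$ and **K3** give
$$\nabla Z_t(j)\ge(1-\eta)\,\mathbb E[w_{t+1}\nabla Z_{t+1}(Y_{t+1})\mid Y_t=j],$$
so that $\mathbb E[b_tw_{t+1}]\le1+2\eta$. Together with (7), these bounds yield
$$\mathbb E[a_t\max\{w_t,1\}]\le1+4H^2\eta,\qquad\mathbb E[b_t]\le1+4H^2\eta.\tag{9}$$

Now let
$$D_t=a_t(w_t-1)_++(a_t-1-\ln a_t)+(b_t-1-\ln b_t),$$
a sum of three nonnegative terms. By (9), $\mathbb E[D_t]\le8H^2\eta-\mathbb E[\ln(a_tb_t)]$. The logarithms telescope, so (5) gives
$$\sum_{t=1}^{\tau-2}\mathbb E[D_t]\le8H^2\eta\tau+4\ln H=8+4\ln H.$$
We can therefore fix $t$ with $\mathbb E[D_t]\le H^{-20}$.

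Call a pair $(j,k)$ *heavy* if $J_t(j,k)\ge H^{-10}$. At a heavy pair we have $D_t\le H^{-10}$. Moreover $j$ is not sparse, because $\pi_t(j)>\eta$, so (6) applies. Hence $a_t$, $b_t$ and $w_t$ all equal $1+O(H^{-5})$ there. As $\nabla\pi_t=\nabla M_t\,\nabla V_t\,\nabla Z_t$, we obtain
$$\nabla\pi_t(j)=(1+O(H^{-5}))\,\nabla M_{t+1}(k)\,\nabla Z_{t+1}(k)\quad\text{for heavy }(j,k).\tag{10}$$

The pairs which are not heavy have total $J_t$-mass at most $L^2H^{-10}$. By (8), the heavy pairs consequently have $\tilde J_t$-mass $1-O(H^{-5})$. In particular,
$$\tilde J_t(j,k)\ge H^{-4}\quad\Longrightarrow\quad(j,k)\text{ is heavy}.\tag{11}$$

*Step 3: The law $\pi_t$ cannot decay above its mode.* Let $j_0$ maximise $\pi_t$, so that $\pi_t(j_0)\ge1/L$. Choose $k$ with $J_t(j_0,k)\ge L^{-2}$. By **K2** and (5),
$$\tilde J_t(j_0-1,k)=J_t(j_0,k)\,\frac{K(j_0,k+1)}{K(j_0,k)\,\nabla M_{t+1}(k)}\ge H^{-4}.$$
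By (11), both $(j_0-1,k)$ and $(j_0,k)$ are heavy. Since $\nabla\pi_t(j_0-1)\ge1$, equation (10) gives $\nabla\pi_t(j_0)\ge1-O(H^{-5})$.

Next let $j$ be any level with $\pi_t(j)\ge1/(2L)$, and choose $k$ with $J_t(j,k)\ge1/(2L^2)$. By **K2**, (5) and (6),
$$J_t(j+1,k)=J_t(j,k)\,\nabla M_t(j)\,\nabla V_t(j)\,\frac{K(j+1,k)}{K(j,k)}\ge\frac1{4L^2H^2}.$$
Both pairs are heavy, so (10) gives $\nabla\pi_t(j+1)\ge(1-O(H^{-5}))\nabla\pi_t(j)$. By induction on $i$,
$$\pi_t(j_0+i)\ge(1-O(H^{-5}))^{i^2}/L\ge1/(2L)\qquad(0\le i\le L).$$
Thus $P_t$ occupies at least $L+1$ levels, contradicting **R1**. □

We next pass from sparse levels to one individual which every lineage has a reasonable chance of visiting. Call a population *central* if all its levels lie in $[3n/(2\ell),\,n-3n/(2\ell)]$.

**Lemma 3.6.** *Suppose that $P_0$ is central. With probability at least $\theta$, the levels in generations $0,\dots,\tau'$ have the following property. There is an individual $i_0$ in one of these generations such that each member of $P_{\tau'}$ descends from $i_0$ with probability at least $\theta/2$, conditional on $\mathscr H$.*

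*Proof.* Let $t_1=\ell^6+\tau$. By Lemma 3.3, Theorem A.2 and the bound on long mutations, generations $\ell^6,\dots,t_1$ are regular with probability at least $1/2$. Let $I$ be a uniformly chosen member of $P_{t_1}$. By Lemma 3.5 and averaging, there is a deterministic $t_0<t_1$ such that, with probability at least $\eta/(2\tau)$, the population $P_{t_0}$ occupies at most $L$ levels and the ancestor of $I$ lies on a sparse one.

Let $i_0$ be the first member of $P_{t_0}$ of highest level. When $P_{t_0}$ occupies at most $L$ levels, at most $LH^{50}$ of its members lie on sparse levels. By Lemma 3.4, given $P_{t_0}$, none of them is more likely than $i_0$ to be the ancestor of $I$. Therefore
$$\mathbb P(I\text{ descends from }i_0)\ge\frac{\eta}{2\tau LH^{50}}\ge4\theta.\tag{12}$$

For $t\ge t_0$, let $q_t(k)$ be the probability, given $\mathscr H$, that a member of $P_t$ of level $k$ descends from $i_0$. For $t=t_0$ we take this member uniformly within its level. Then $q_t$ is $\mathscr H_t$-measurable, and
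$$q_{t+1}(k)=\sum_jB_t(k,j)q_t(j).$$
The function $q_{t_0}$ vanishes below the highest level. By **K1**, $B_t(k,\cdot)$ is stochastically nondecreasing in $k$. Hence every $q_t$ is nondecreasing on the occupied levels. For convex $\psi$, Jensen's inequality and (3) give
$$\mathbb E\Big[\sum_kN_{t+1}(k)\psi(q_{t+1}(k))\,\Big|\,\mathscr H_t\Big]\le\sum_jS_t(j)\psi(q_t(j)),\tag{13}$$
with equality when $\psi$ is linear.

Let $Q_t$ and $\Psi_t$ be the population averages of $q_t$ and $(\theta-q_t)_+$. By (13) and monotonicity, $Q_t$ is a submartingale with values in $[0,1]$. By (12), $\mathbb E[Q_{t_1}]\ge4\theta$. If $\sigma$ is the first $t\ge t_1$ with $Q_t<2\theta$, then optional stopping gives $\mathbb P(\sigma\ge\tau')\ge2\theta$.

Let $F_t(r)$ be the fraction of $P_t$ with $q_t\le r$, so that $\Psi_t=\int_0^\theta F_t(r)\,dr$. If $Q_t\ge2\theta$, then $1-F_t(r)\ge\theta$ for all $r\le\theta$. By (1), a parent then has $q_t\le r$ with probability at most $(1-s\theta)F_t(r)$. Thus (13) gives $\mathbb E[\Psi_{t+1}\mid\mathscr H_t]\le(1-s\theta)\Psi_t$ for $t_1\le t<\sigma$, and so
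$$\mathbb E[\Psi_{\tau'}\mathbb 1(\sigma\ge\tau')]\le\theta(1-s\theta)^{\tau'-t_1}\le\theta e^{-\ell^2}.$$
By Markov's inequality, $\Psi_{\tau'}<\theta/(2\lambda)$ with probability at least $2\theta-2\lambda e^{-\ell^2}\ge\theta$. On this event, $q_{\tau'}\ge\theta/2$ at every occupied level. □

### 3.4 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Starting at generation $\ell^6$, consider $\ell^2\theta^{-3}$ consecutive blocks of $\tau'$ steps. Choose $C$ so that they end before generation $\ell^C$. Except with negligible probability, no mutation up to that generation is long, and $P_{\ell^6}$ has width at most $L$.

On this event, if some member of $P_{\ell^6}$ has level outside $[2n/\ell,n-2n/\ell]$, then (b) holds. Otherwise every block starts with a central population.

Call a block *good* if it starts with a population which is not central, or if it has the property in Lemma 3.6. Given the past, each block is good with probability at least $\theta$. By Theorem A.2, there are at least $\ell^2\theta^{-2}/2$ good blocks, except with negligible probability.

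Condition on $\mathscr H$, and suppose that there are this many good blocks and that all blocks start central. The lineages of two members of $P_{\ell^C}$ move backwards independently until they meet. Wherever they enter a good block, they meet inside it with probability at least $\theta^2/4$. So they fail to meet with probability at most $e^{-\ell^2/8}$. A union bound over pairs gives a common ancestor, and the diameter bound in (a) follows from the absence of long mutations. □

## 4 A LOWER BOUND FOR THE RUNTIME OF POPULATION-BASED ALGORITHMS ON DECEPTIVE ONEMAX GAMES

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for every $\alpha\in(0,1/2)$ and all $n\ge n_0(\alpha)$. Let $\lambda\le e^{n^c}$ and $p_{\rm init}\in\mathcal P(\mathcal X_n^\lambda)$. Then there is a game $g\in\mathcal G_n(\alpha,e^{n^{1-c}})$ such that, if $\mathcal A$ is Algorithm 1 with any ranking operator of pressure at least $n^{-c}$ and any $\chi\in[n^{-c},n/2]$, then*
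$$\mathbb P[T(\mathcal A,g)\le e^{n^c}]\le e^{-n^c}.$$

When $\chi\le n^c$, the proof shows more: for $e^{n^c}$ generations, no individual comes within distance $\alpha n$ of the equilibrium. Since $\alpha$ may be close to $1/2$, the algorithm does little better than random guessing. The same game is solved in near-linear time by Algorithm 2, and by the UMDA of [1], which itself selects by binary tournaments.

The game is designed so that the algorithm never observes an intransitivity. It behaves as OneMax until the population has collapsed. It then leads the population towards a decoy $z$ by imitating $f_z$, so that Theorem 3.1 continues to prevent any recovery of diversity.

We will need the following lemma, proved in Appendix B.4, which says that a OneMax game produces no progress in directions orthogonal to its target.

**Lemma 4.2.** *Assume (2), and let $\zeta\in[-2,2]^n$ satisfy $\langle\zeta,v\rangle=0$. Run Algorithm 1 on $f_v$ from any $P_0$. For each $t$, except with negligible probability,*
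$$\max_{x\in P_t}|\langle\zeta,x\rangle|\le\max_{x\in P_0}|\langle\zeta,x\rangle|+\ell\sqrt n.$$

*Proof of Theorem 4.1.* Set $c=c_0/2$, $\ell=\lfloor n^{c_0}\rfloor$ and $T^*=\lfloor e^{n^c}\rfloor$. Given $x^*$, obtain $z$ by flipping its first $\lceil(1+2\alpha)n/4\rceil$ bits. Then
$$\rho:=\langle x^*,z\rangle/n=\tfrac12-\alpha+O(1/n).$$
If $x^*$ is uniformly random, then so is $z$. By Theorem A.1 and averaging, we can fix $x^*$ such that, except with negligible probability,
$$|\langle x,x^*\rangle|\le n^{2/3}\quad\text{and}\quad|\langle x,z\rangle|\le n^{2/3}\qquad\text{for all }x\in P_0.\tag{14}$$
We condition on such a $P_0$.

Let $k_0=\lceil n/2+n^{3/4}\rceil$. The *depth* of $x$ is $\delta(x)=(|x|_z-k_0)_+$, and the *decoy region* is $\mathcal D=\{x:\delta(x)>0\}$. Let $h$ be the transitive game with skill
$$u(x)=\begin{cases}n+\delta(x)&\text{if }x\in\mathcal D,\\ |x|_{x^*}&\text{otherwise.}\end{cases}$$
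With $d=7n/\ell$, define
$$g(x,y)=\begin{cases}h(x,y)&\text{if }d_H(x,y)\le d\text{ and }\min\{d_H(x,x^*),d_H(y,x^*)\}\ge\alpha n,\\ f_{x^*}(x,y)&\text{otherwise.}\end{cases}$$
A Hamming ball of radius $d$ has at most $(n+1)^d\le e^{n^{1-c}}$ elements, so $g\in\mathcal G_n(\alpha,e^{n^{1-c}})$.

If $\chi>\ell$, each offspring equals $x^*$ with probability at most $(1-p)^n\le e^{-\ell}$, and a union bound over $\lambda T^*$ offspring proves the theorem. We may therefore assume (2).

We analyse the run on $h$, and show at the end that it coincides with the run on $g$. Let $W=\ell^{22}$, and let $\sigma$ be the first generation, possibly infinite, containing an individual of depth at least $W$. In the absence of long mutations, (14) implies
$$P_t\cap\mathcal D=\emptyset\qquad\text{for all }t\le\sqrt n.\tag{15}$$
The next two claims, proved in Appendices B.5 and B.6, show that the population spends little time on the boundary of $\mathcal D$.

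**Claim 4.3.** *There is an integer $R=\ell^{O(1)}$ such that, except with negligible probability, $P_t$ meets $\mathcal D$ for at most $R$ times $t<\sigma$.*

**Claim 4.4.** *Except with negligible probability, $P_t\subseteq\mathcal D$ for all $\sigma\le t\le T^*$.*

Assume both conclusions, and that no mutation up to $T^*$ is long. Call a generation $t\le T^*$ *outer* if $P_t$ is disjoint from $\mathcal D$, *inner* if $t\ge\sigma$, and *mixed* otherwise. At most $R$ generations are mixed. The payoff matrix is that of $f_{x^*}$ in an outer generation, and that of $f_z$ in an inner generation.

For each $t\le T^*$ and $v\in\{x^*,z\}$, couple our run with a run on $f_v$ started at $P_t$, so that they coincide for as long as their payoff matrices agree. By a union bound, we may assume that Theorem 3.1 holds for all these auxiliary runs. We may also assume that Lemma 4.2 holds for them at all times up to $T^*$, with
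$$\zeta_1=z-\rho x^*\ \text{ for }v=x^*,\qquad\zeta_2=x^*-\rho z\ \text{ for }v=z.$$

**Claim 4.5.** *For every $t\le T^*$, either $P_t$ is disjoint from $\mathcal D$ or its diameter is at most $d$.*

*Proof of Claim 4.5.* Let $\Lambda=(R+2)(\ell^C+1)$. For $t<\Lambda$, use (15). Otherwise, deleting the mixed generations from the $\Lambda$ generations preceding $t$ leaves at most $R+2$ intervals, each entirely outer or entirely inner. One of them has length at least $\ell^C$, and so produces a population of diameter at most $6n/\ell$. The diameter grows by at most $2\ell^2$ per generation. At time $t$ it is therefore at most $6n/\ell+2\Lambda\ell^2\le d$. ⊡

**Claim 4.6.** *For every $t\le T^*$ and $x\in P_t$, we have $d_H(x,x^*)>\alpha n$.*

*Proof of Claim 4.6.* Before $\sigma$ there are at most $R+1$ intervals of outer generations. Each increases $\max_{x\in P_t}|\langle\zeta_1,x\rangle|$ by at most $\ell\sqrt n$, and each mixed generation increases it by at most $4\ell^2$. So, for $t\le\sigma$ and $x\in P_t$,
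$$|\langle x,z\rangle-\rho\langle x,x^*\rangle|\le2n^{2/3}+(R+1)\ell\sqrt n+4R\ell^2\le n^{3/4}.$$
Such an $x$ has depth at most $W+\ell^2$, so $\langle x,z\rangle\le3n^{3/4}$. Hence $\langle x,x^*\rangle\le4n^{3/4}/\rho$.

If $\sigma\le T^*$, then members of $P_\sigma$ also have $\langle x,z\rangle\ge0$, and therefore $|\langle\zeta_2,x\rangle|=O(n^{3/4})$. All later generations are inner, so Lemma 4.2 preserves this bound up to $T^*$. In those generations,
$$\langle x,x^*\rangle=\rho\langle x,z\rangle+\langle\zeta_2,x\rangle\le\rho n+O(n^{3/4}).$$
In both cases $\langle x,x^*\rangle<(1-2\alpha)n$, which is equivalent to the claim. ⊡

By Claims 4.5 and 4.6, $g$ and $h$ have the same payoff matrix on every $P_t$ with $t\le T^*$. Runs on the two games which use the same randomness therefore coincide up to $T^*$, and neither finds $x^*$. The total failure probability is negligible, and so is at most $e^{-n^c}$. □

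## 5 CONCLUDING REMARKS

On deceptive OneMax games, two separate lines of descent achieve what $e^{n^c}$ individuals under ranking selection cannot. The large population fails because selection turns it into a single family, so that every strategy is tested only against close relatives. This collapse occurs on the OneMax game itself, before any deception is encountered. A mechanism which restores diversity only after observing an intransitivity would therefore never be activated.

Theorem 4.1 does not cover every algorithm to which the conjecture of [1] might be applied. Elitist replacement, other unbiased mutation operators, and values of $s$ or $\chi$ below $n^{-c}$ remain open. Our constant $c$ is also very small, and the exponent $C$ in Theorem 3.1 is far larger than the value 3 suggested by [6, 7] for constant $s$ and $\chi$.

Finally, Theorem 2.1 points to a possible advantage of two-population algorithms, such as that of [17], even on symmetric games. Each population may collapse while the two remain unrelated. It would be interesting to know whether such algorithms can keep their populations close enough in skill to exploit this.

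## REFERENCES

[1] A. Benford and P. K. Lehre. 2024. Runtime Analysis of Coevolutionary Algorithms on a Class of Symmetric Zero-Sum Games. In *GECCO '24*. https://doi.org/10.1145/3638529.3654216

[2] A. Benford and P. K. Lehre. 2025. Why Playing Against Diverse and Challenging Opponents Speeds Up Coevolution: A Theoretical Analysis on Combinatorial Games. In *Advances in Neural Information Processing Systems 38*.

[3] J. Bérard and J.-B. Gouéré. 2010. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics* 298.

[4] J. Berestycki, N. Berestycki, and J. Schweinsberg. 2013. The genealogy of branching Brownian motion with absorption. *Annals of Probability* 41.

[5] N. Berestycki and L. Z. Zhao. 2013. The shape of multidimensional Brunet–Derrida particle systems. arXiv:1305.0254

[6] É. Brunet and B. Derrida. 2012. Genealogies in simple models of evolution. arXiv:1202.5997

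[7] É. Brunet, B. Derrida, A. H. Mueller, and S. Munier. 2006. Noisy traveling waves: effect of selection on genealogies. *Europhysics Letters* 76.

[8] W. M. Czarnecki, G. Gidel, B. Tracey, K. Tuyls, S. Omidshafiei, D. Balduzzi, and M. Jaderberg. 2020. Real world games look like spinning tops. In *Advances in Neural Information Processing Systems 33*.

[9] S. Cerf and J. Lengler. 2024. How Population Diversity Influences the Efficiency of Crossover. arXiv:2404.12268

[10] B. Doerr. 2021. Lower Bounds for Non-Elitist Evolutionary Algorithms via Negative Multiplicative Drift. *Evolutionary Computation* 29.

[11] B. Doerr and T. Kötzing. 2021. Multiplicative Up-Drift. *Algorithmica* 83.

[12] O. Hallatschek and D. R. Nelson. 2008. Gene surfing in expanding populations. *Theoretical Population Biology* 73.

[13] M. A. Hevia Fajardo and P. K. Lehre. 2024. Ranking Diversity Benefits Coevolutionary Algorithms on an Intransitive Game. In *PPSN XVIII*.

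[14] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

[15] S. Karlin and J. McGregor. 1959. Coincidence properties of birth and death processes. *Pacific Journal of Mathematics* 9.

[16] P. K. Lehre. 2010. Negative Drift in Populations. In *PPSN XI*.

[17] P. K. Lehre. 2022. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. In *GECCO '22*.

[18] J. Lengler, A. Opris, and D. Sudholt. 2023. Analysing Equilibrium States for Population Diversity. arXiv:2304.09690

[19] C. D. Rosin and R. K. Belew. 1997. New methods for competitive coevolution. *Evolutionary Computation* 5.

[20] J. Schweinsberg. 2017. Rigorous results for a population model with selection II: genealogy of the population. *Electronic Journal of Probability* 22.

## A CONCENTRATION INEQUALITIES

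We use Hoeffding's inequalities [14] and Bernstein's inequality in the following forms.

**Theorem A.1.** *If $\Delta_1,\dots,\Delta_r$ are adapted to $(\mathscr F_i)$ and take values in an interval of length $B$, then for $x>0$,*
$$\mathbb P\Big(\sum_i(\Delta_i-\mathbb E[\Delta_i\mid\mathscr F_{i-1}])\le-x\Big)\le\exp\Big(-\frac{2x^2}{rB^2}\Big).$$
*The same bound holds for either tail, about its mean, of a sum of $r$ values sampled without replacement from a finite list in such an interval.*

**Theorem A.2.** *If $X$ is binomial with mean $\mu$, then $\mathbb P(|X-\mu|\ge x)\le2\exp(-x^2/(2\mu+2x/3))$ for $x>0$. In particular, $\mathbb P(|X-\mu|\ge\ell\sqrt\mu+\ell^2)\le2e^{-\ell^2/2}$.*

## B DEFERRED PROOFS

### B.1 Proof of Lemma 3.2

If every bit flips independently at rate 1 in continuous time, then the level is a birth and death process. Its transition matrix at the time $t$ with $(1-e^{-2t})/2=p$ is $K$. All minors of the transition matrix of a birth and death process are nonnegative [15], which gives **K1**.

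For the other properties, let $U\sim\operatorname{Bin}(n-j-1,p)$ and $U'\sim\operatorname{Bin}(j,p)$ be independent, and let $\kappa$ be the law of $U-U'$. Treating the remaining bit separately,
$$\begin{aligned}K(j,j+i)&=(1-p)\kappa(i)+p\kappa(i-1),\\ K(j+1,j+1+i)&=(1-p)\kappa(i)+p\kappa(i+1).\end{aligned}\tag{16}$$
For either binomial variable, the ratio of the probabilities of $a+1$ and $a$ is at most $2\ell/(a+1)$. When $a\le2L$, it is also at least $1/(2\ell^2(2L+1))$.

Fix $|i|\le L+3$, and write $\kappa(i)=\sum_{a-b=i}\mathbb P(U=a)\mathbb P(U'=b)$. Once $\min\{a,b\}\ge4\ell$, each successive term is at most a quarter of the preceding one. The terms with $\min\{a,b\}\le4\ell$ therefore account for at least half of the sum, and they have $a,b\le2L$. Increasing $a$, or increasing $b$, in each of these terms shows that
$$\kappa(i\pm1)\ge\frac{\kappa(i)}{4\ell^2(2L+1)}\ge\frac{2\kappa(i)}H.$$
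Hence $\kappa(i\pm1)/\kappa(i)\in[2/H,H/2]$ for $|i|\le L+2$, and both expressions in (16) equal $(1+O(pH))\kappa(i)$. Since $pH=o(\eta)$, properties **K2** and **K3** follow. □

### B.2 Proof of Lemma 3.3

Fix a level $k>k_0$. By a union bound over $k$, it suffices to show that only with negligible probability does $P_{\ell^6}$ have both a member of level at least $k+2\ell^8$ and a member of level below $k$.

For $t\le\ell^6$, let $X_t$ count the members of $P_t$ of level at least $k+(\ell^6-t)\ell^2$, except that $X_t=\lambda$ once a long mutation has occurred. If there is no long mutation, the ancestors of the two members above ensure that $0<X_t<\lambda$ for all $t\le\ell^6$. We show that this has negligible probability.

Suppose that $X_t=x$ with $0<x<\lambda$. By (1), $X_{t+1}$ stochastically dominates a binomial variable with $\lambda$ trials and mean $\mu=x+sx(1-x/\lambda)$. Put $A=8/s$, and consider the increasing function
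$$\Phi(x)=\ln(x+A)-\ln(\lambda-x+1).$$
We apply Lemma 1.4 to the first term and Jensen's inequality to the second. The drift of $\Phi(X_t)$ is then at least
$$\frac{\mu-x}{\mu+A}-\frac{s\mu}{8(\mu+A)}+\frac{\mu-x}{\lambda-x+1}.$$
If $x\le\lambda/2$, then $\mu-x\ge s\mu/4$, and the first two terms sum to at least $s/(8(1+A))\ge s^2/72$. If $x>\lambda/2$, the last term is at least $s/4$ and the middle term is at least $-s/8$. In both cases the drift is at least $1/(72\ell^2)$.

The range of $\Phi$ has length at most $3\ell$. By Lemma 1.3, $X_t$ avoids $\{0,\lambda\}$ for $\ell^6$ steps with probability at most $2^{-\ell^2}$. □

### B.3 Proof of Lemma 3.4

Colour each individual red or blue, with offspring inheriting the colour of their parent. For a distribution on colours and levels, let $G_r(k)$ be the probability of being red and of level at least $k$, and define $G_b(k)$ likewise. Call one distribution *redder* than another if its $G_r$ is pointwise at least as large and its $G_b$ is pointwise at most as large. This is stochastic domination for the total order
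$$(\text{blue},n)\prec\dots\prec(\text{blue},0)\prec(\text{red},0)\prec\dots\prec(\text{red},n).$$

We first show that selection preserves this order. Extend $G_r$ and $G_b$ linearly to $[0,n+1]$, and put $y(q)=\max\{y:G_r(y)\ge q\}$ for $0<q\le G_r(0)$. With $\phi'$ denoting the right derivative, the probability that a parent is red and of level at least $k$ is
$$\int_0^{G_r(k)}\phi'\big(q+G_b(y(q))\big)\,dq.\tag{17}$$
To see this, write $G=G_r+G_b$. As $q$ runs from $G_r(j+1)$ to $G_r(j)$, the argument of $\phi'$ runs linearly from $G(j+1)$ to $G(j)$. This interval therefore contributes $\phi(G(j))-\phi(G(j+1))$ times the red proportion of level $j$, as required.

In a redder population, $G_r(k)$ and $y(q)$ are at least as large, and $G_b(y(q))$ is at most as large. Since $\phi'$ is nonnegative and nonincreasing, (17) is at least as large. Exchanging the colours gives the required inequality for blue parents. Mutation also preserves the order, by **K1**.

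Offspring are sampled independently. Two populations, one redder than the other, can thus be coupled offspring by offspring so that the order persists in every generation. Finally, the colouring of $P_0$ in which only $P_0(i)$ is red is redder than that in which only $P_0(j)$ is red. Comparing the numbers of red individuals proves the lemma. □

### B.4 Proof of Lemma 4.2

By changing signs of coordinates, assume $v=(1,\dots,1)$. Condition on all levels and all choices of parent. Let $x$ be a member of $P_t$, and let $x_0$ be its ancestor in $P_0$. Along this lineage, each string is a mutation of the previous one conditioned on its new level. The law of $x$ is therefore invariant under permutations of coordinates which fix $x_0$.

Split the coordinates into two parts according to the sign of $x_0$, and condition further on the number of entries of $x$ equal to 1 in each part. Their positions are uniform within each part. Hence $\mathbb E[x]=\beta_1v+\beta_2x_0$ with $|\beta_2|\le1$, and
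$$|\mathbb E\langle\zeta,x\rangle|\le|\langle\zeta,x_0\rangle|.$$
Up to an additive constant, each part contributes to $\langle\zeta,x\rangle$ a sum of values $2\zeta_i$ sampled without replacement. By Theorem A.1, a total deviation exceeding $\ell\sqrt n$ has probability at most $4e^{-\ell^2/128}$. A union bound over the members of $P_t$ completes the proof. □

### B.5 Proof of Claim 4.3

We first record that a mutation changes the parity of the level with probability
$$\tfrac12\big(1-(1-2p)^n\big)\in[1/(2\ell),\,1/2].\tag{18}$$

Let $\psi(x)=\min\{\delta(x),2W\}^2$ and $X_t=\sum_{i\in[\lambda]}\psi(P_t(i))$. Consider a parent of depth $\delta$ with $1\le\delta<W$, and let $\xi$ be the change in $|\cdot|_z$ under mutation. Since $\delta$ and $\xi$ are integers,
$$(\delta+\xi)_+^2\ge\delta^2+2\delta\xi+\mathbb 1(\xi\ne0).$$
Here $\mathbb E[\xi]=p(n-2k_0-2\delta)=-O(\ell n^{-1/4})$, and $\mathbb P(\xi\ne0)\ge1/(2\ell)$ by (18). The cap at $2W$ matters only for long mutations, and so costs at most $n^2e^{-\ell^2}$ in expectation. The offspring therefore has expected $\psi$-value at least
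$$\delta^2+1/(4\ell)\ge(1+\gamma)\delta^2,\qquad\text{where }\gamma=1/(4\ell W^2).$$
The lower bound $(1+\gamma)\delta^2$ holds trivially for $\delta=0$ as well.

The function $\psi$ is nondecreasing in the skill $u$. For $t<\sigma$, the conditional mean $\mu$ of $X_{t+1}$ thus satisfies $\mu\ge(1+\gamma)X_t$, so that $\mu-X_t\ge\gamma\mu/2$. The conditional variance is at most $4W^2\mu$, because offspring are independent. With $A=16W^2/\gamma$, Lemma 1.4 shows that $\ln(X_t+A)$ has drift at least
$$\frac{\gamma\mu}{4(\mu+A)}.$$
This is nonnegative, and it is at least $\gamma/(4(1+A))$ whenever $P_t$ meets $\mathcal D$. The potential ranges over an interval of length at most $2\ell$. Lemma 1.3 with $r=\ell^2$ now gives the claim. ⊡

### B.6 Proof of Claim 4.4

In this proof, levels and widths are taken with respect to $z$, and $(\mathscr F_t)$ is the filtration of the run. Let $\Gamma_t$ be half the probability that two independent uniform members of $P_t$ have different levels, and put
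$$\Phi_t=\frac1\lambda\sum_{i\in[\lambda]}\big(|P_t(i)|_z-k_0\big)+s\Gamma_t.$$
Let $E_t$ be the event that $P_t\subseteq\mathcal D$, that $P_t$ has width at most $L$, and that $\Phi_t\le W$.

Suppose that $E_t$ holds, and let $G(k)$ be the fraction of $P_t$ of level at least $k$. By (1), selection raises the mean level by at least $s\sum_kG(k)(1-G(k))\ge s\Gamma_t$. By (18), two distinct offspring have different levels with probability at least $1/(2\ell)$. Since $s>0$ implies $\lambda\ge2$, it follows that $\mathbb E[\Gamma_{t+1}\mid\mathscr F_t]\ge1/(8\ell)$. Therefore, on $E_t$,
$$\mathbb E[\Phi_{t+1}\mid\mathscr F_t]\ge(1-2p)\Phi_t-p(2k_0-n)+\frac1{8\ell^2}\ge\Phi_t+\frac1{9\ell^2}.$$

On $E_t$, let $\Delta_t$ be $\Phi_{t+1}-\Phi_t$ truncated to $[-2L,2L]$, and otherwise let $\Delta_t=1$. Truncation has an effect only when a long mutation occurs. Hence $\mathbb E[\Delta_t\mid\mathscr F_t]\ge1/(10\ell^2)$ always. By Theorem A.1, a sum of $r$ consecutive $\Delta_t$ is at most $-W/4$ with probability at most
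$$\exp\Big(-\frac{(W/4+r/(10\ell^2))^2}{8rL^2}\Big)\le\exp\Big(-\frac W{80\ell^2L^2}\Big)=e^{-\ell^2/80}.$$
Except with negligible probability, the following therefore all hold up to $T^*$: no such sum is at most $-W/4$, no mutation is long, and the conclusion of Lemma 3.3 holds in every generation from $\ell^6$ onwards.

Assume these events, and suppose that $\sigma\le T^*$. By (15), $\sigma\ge\ell^6$, so Lemma 3.3 gives $\Phi_\sigma\ge W-L$. Whenever $t\ge\sigma$ and $\Phi_t\ge W/8$, some individual has depth greater than $2L$. Then $P_t$ has width at most $L$ and lies in $\mathcal D$. It thus suffices to show that $\Phi_t\ge W/8$ throughout $[\sigma,T^*]$.

If not, let $t'$ be the first time in this interval with $\Phi_{t'}<W/8$, and let $t''$ be the last time in $[\sigma,t')$ with $\Phi_{t''}\ge W/2$. Up to $t'$ the increments of $\Phi$ have size at most $2L$, so $\Phi_{t''}\le W$. Hence $E_t$ holds for all $t''\le t<t'$, and
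$$\sum_{t=t''}^{t'-1}\Delta_t=\Phi_{t'}-\Phi_{t''}<-3W/8,$$
a contradiction. ⊡
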